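\documentclass[12pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\onecolumn
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{Exact Distributed Generation of Gaussian Codewords and Other Distributions from Correlated Discrete Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider several users who observe pairwise dependent, finite alphabet, memoryless sources and must produce outputs with a prescribed joint distribution without communicating. Each user may read its entire source sequence and use private randomness. Suppose that a distribution on Polish alphabets can be approximated when the source letters are erased independently with some positive probability, however small. We show that it can then be generated exactly from the unerased sources. The main step is an exact construction of jointly Gaussian channel inputs, for every covariance in the interior of the set of covariances of local functions. For two sources with maximal correlation $0<\rho<1$, a standard Gaussian pair with correlation $r$ can be generated exactly if and only if $|r|<\rho$. Hence the erasures cannot be omitted. For $r\neq0$ no finite number of letters suffices.
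\end{abstract}

\section{Introduction and Survey}

In this paper we ask which joint distributions separated encoders can produce exactly from correlated discrete sources. The question arises in transmission over a multiple access channel (MAC). Neighbouring sensors make dependent observations, and they can gain by passing this dependence on to their channel inputs \cite{CES}. On a Gaussian MAC (GMAC) the natural inputs are jointly Gaussian, while the observations are usually discrete.

For this reason Rajesh, Sharma and Varshneya \cite[Sec.~IV]{RSV} proposed a distributed map from discrete sources to correlated Gaussian codewords, for two or more users. They bounded the correlation obtainable from one source letter and fitted Gaussian mixtures to the desired density numerically. Their work does not determine which jointly Gaussian distributions can actually be produced. There are reasons to suspect that only independent ones can. Finitely many letters give a finite mixture of product distributions, which is never a correlated Gaussian. A sum of infinitely many independent discrete terms is not Gaussian either, by Cram\'er's theorem \cite{Cramer}.

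We first review what is known. Witsenhausen \cite{Wit} showed that local processing cannot increase the maximal correlation $\rho$. By the central limit theorem, Gaussian pairs with correlation up to $\rho$ can be approximated. Maximal correlation enters the outer bounds for the MAC in \cite{KU}, \cite{LT}. Kamath and Anantharam \cite{KA} studied the approximation of general targets under the name non-interactive simulation. They distinguish this from exact generation, which they motivate by distributed agents playing against an adversary. For finite targets, bounds on the number of letters needed for a given accuracy appear in \cite{GKS}, \cite{DMN}, \cite{GKR} and recently \cite{Wang}. Heilman and Tarter \cite{HT} showed that, for a Gaussian source and finite outputs, a bounded number of samples gives every distribution that any number of samples gives.

Exact generation has been studied when the users share perfect common randomness \cite{KLE}. Li and El Gamal \cite{LE} treat continuous targets in that setting, and Yu \cite{Yu} treats the exact common information of Gaussian pairs. A source with $\rho<1$ supplies no common randomness at all \cite{GK}, \cite{Wit}. We know of no earlier exact construction of a correlated Gaussian pair from a finite source with $\rho<1$.

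Our contributions are the following. For pairwise dependent finite sources, we prove that approximate and exact generation differ by no more than an arbitrarily small erasure probability. This holds for any number of users and any Polish output alphabets. We determine, up to the boundary, the Gaussian covariances that can be generated exactly. For two users we settle the boundary too. Our encoders use private randomness and infinitely many letters, and we make no claim about rates.

Section~\ref{sec2} gives the model and the main theorems. Section~\ref{sec3} discusses special cases. Section~\ref{sec4} presents the Gaussian coding scheme, and Section~\ref{sec5} concludes. Appendix~A proves the general theorem, Appendix~B proves the converse, and Appendix~C proves the lemmas.

\section{Exact generation from correlated sources}\label{sec2}

There are $N\ge2$ users. The vectors $(U_{1k},\dots,U_{Nk})$, $k\ge1$, are {\it iid} copies of a finite alphabet vector $(U_1,\dots,U_N)$. We assume throughout that the sources are \emph{pairwise dependent}: $U_i$ and $U_l$ are not independent for any $i\ne l$. User $i$ observes $U_i^\infty=(U_{ik},k\ge1)$ and a variable $M_i$, uniform on $[0,1]$ and independent of everything else. Finite alphabet side information at an encoder can be counted as part of its source.

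A user can split its letters into countably many infinite subsequences according to a rule fixed in advance, and can split $M_i$ likewise. Fresh letters and fresh private randomness are therefore always available.

\emph{Definition}: Let $Q$ be a distribution on a product $\mathcal X_1\times\dots\times\mathcal X_N$ of Polish spaces. We say that $Q$ can be \emph{generated} if there are Borel maps $f_i$ such that the outputs $X_i=f_i(U_i^\infty,M_i)$ have joint distribution exactly $Q$. We say that $Q$ can be \emph{approximated} if it is a weak limit of distributions generated from finitely many letters.

The \emph{$\epsilon$-erased source} is obtained by replacing each $U_{ik}$, independently over $i$ and $k$, by an erasure symbol with probability $\epsilon$.

\begin{theorem}\label{th1}
Let the sources be finite and pairwise dependent. If $Q$ can be approximated from the $\epsilon$-erased source for some $\epsilon\in(0,1)$, then $Q$ can be generated from the original source.
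\end{theorem}
\emph{Proof}: See Appendix A.\done

The proof shows that $Q$ is the distribution of local functions of countably many source letters and Gaussian vectors. It then generates these Gaussian vectors by the next theorem, which is the central result.

Let $\C$ be the set of covariance matrices of square integrable vectors $(f_i(U_{i1},\dots,U_{in},M_i))_{i\le N}$, over all finite $n$. This is a convex cone, since outputs obtained from disjoint letters can be added. Let $\C^\circ$ be its interior among symmetric matrices. Lemma~\ref{l1} below shows that $\C^\circ$ is not empty.

\begin{theorem}\label{th2}
Let the sources be finite and pairwise dependent. Then $\N(0,\Sigma)$, with user $i$ producing coordinate $i$, can be generated for every $\Sigma\in\C^\circ$. It cannot be generated if $\Sigma$ is outside the closure of $\C$.
\end{theorem}
\emph{Proof}: See Section~\ref{sec4}.\done

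Thus every covariance that the users can produce at all is, after an arbitrarily small increase of its diagonal, the covariance of exactly Gaussian outputs.

\section{Special Cases}\label{sec3}

\subsection{Gaussian codewords for two users}
Let $\rho$ be the largest correlation coefficient between a function of $U_1$ and a function of $U_2$. If $\rho=1$, the sources have a common part \cite{Wit}. The users then share a uniform random variable and can generate every distribution. The remaining case is as follows.

\begin{theorem}\label{th3}
Let $N=2$ and $0<\rho<1$. Let $Q_r$ be the standard Gaussian pair with correlation $r$.

(a) $Q_r$ can be generated if and only if $|r|<\rho$.

(b) If $r\ne0$, then $Q_r$ cannot be generated from a fixed finite number of letters.

(c) Let $r\ne0$ and let every pair $(u_1,u_2)$ have positive probability. In any scheme generating $Q_r$, the output $X_2$ is essentially unbounded on every event of positive probability that is determined by $M_2$ and finitely many letters of user $2$.
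\end{theorem}
\emph{Proof}: See Appendix B.\done

By (c), for such sources not even a stopping rule can make the encoder finite. Also, $Q_\rho$ can be approximated but not generated. So Theorem~\ref{th1} is false for $\epsilon=0$.

\subsection{Inputs of a Gaussian MAC}
For $|r|<\rho$, two users can produce inputs of powers $P_1,P_2$ that are exactly jointly Gaussian with correlation $r$. On the channel $Y=X_1+X_2+\N(0,\sigma^2)$, the three relaxed bounds of \cite[Sec.~IV]{RSV} then take their Gaussian values. For instance,
\[
I(X_1,X_2;Y)=\tfrac12\log\left(1+\frac{P_1+P_2+2r\sqrt{P_1P_2}}{\sigma^2}\right).
\]
This describes the available input distributions. It is not a new condition for transmissibility, since each input depends on infinitely many letters.

\subsection{Several binary sources}
Let the $U_i$ be binary with correlation matrix $K$, all of whose entries are nonzero. Expanding local functions in products of standardized letters shows that $\C$ consists of the finite sums $D+\sum_{d\ge1}G_d\circ K^{\circ d}$. Here $D$ is diagonal and nonnegative, the $G_d$ are positive semidefinite, and $\circ$ is the entrywise product. In particular $\N(0,\tau K+(1-\tau)I)$ can be generated for all $0\le\tau<1$.

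\subsection{Random processes}
Using disjoint subsequences, the users can generate an infinite {\it iid} sequence of $\N(0,\Sigma)$ vectors for any $\Sigma\in\C^\circ$. Hence they can also generate an exact Brownian motion with covariance $\Sigma$, each user holding one coordinate.

\subsection{Examples}
One example in \cite{RSV} gives probability $1/3$ to each of $(0,0)$, $(0,1)$ and $(1,1)$. The bound obtained there is $r\le0.546$. Here $\rho=1/2$, so the exact range is $|r|<1/2$. Another example has uniform bits with correlation $7/9$, for which one letter cannot give more than $r=0.7055$. With the whole sequence, every $|r|<7/9$ is attained.

\section{Gaussian Codewords from Discrete Sources}\label{sec4}

\subsection{A coding scheme}
We temporarily give the users some of what they are trying to make. In an \emph{aided} scheme, user $i$ also receives coordinate $i$ of each of finitely many Gaussian vectors. These vectors are centered, have covariances in $\C^\circ$, and are independent of each other and of all else. We build an aided scheme whose output is exactly Gaussian but hardly depends on the aid. The aid is then produced by further schemes of the same kind, and in the limit it disappears.

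\begin{lemma}\label{l1}
The identity matrix lies in $\C^\circ$. For each nonempty $S\subseteq\{1,\dots,N\}$ the users can generate signs $e_i\in\{\pm1\}$, $i\in S$, such that $E\prod_{i\in S}e_i\ne0$ and $E\prod_{i\in T}e_i=0$ for all nonempty $T\subsetneq S$.
\end{lemma}
\emph{Proof}: See Appendix C.\done

Fix $\beta>0$ so small that the matrix $\Omega$ with diagonal entries $1$ and off-diagonal entries $\beta$ lies in $\C^\circ$.

A small error in total variation is not enough for our purpose, because an error can be removed only where there is enough probability to move. We need errors whose tails are lighter than those of the target. Write $\gamma_\Sigma=\N(0,\Sigma)$. For $\Sigma\succ0$, $c>0$ and a signed measure $\Delta$, put
\[
w_{\Sigma,c}(x)=\exp\left(\tfrac12x^T\Sigma^{-1}x+c|x|^2\right),\qquad
\|\Delta\|_{\Sigma,c}=\int w_{\Sigma,c}\,d|\Delta|.
\]
We say that $\mu_n$ converges \emph{sharply} to $\gamma_\Sigma$ if $\|\mu_n-\gamma_\Sigma\|_{\Sigma,c}\to0$ for some $c>0$. All estimates of this norm come from the following fact.

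\begin{lemma}\label{l2}
Let $A,T$ be matrices with $AA^T=\Sigma\succ0$, such that $TA^T\theta=0$ only for $\theta=0$. For each $\eta>0$ and all sufficiently small $c>0$,
\[
\log w_{\Sigma,c}(A\xi)\le(\tfrac12-c)|\xi|^2+\eta|T\xi|^2\quad\text{for all }\xi.
\]
\end{lemma}
\emph{Proof}: See Appendix C.\done

When $\xi$ is standard Gaussian, $TA^T\theta$ is the covariance of $T\xi$ with $\theta^TA\xi$. We verify the hypothesis in this form.

The first stage is a sharp approximation. The users have a row of Gaussian vectors. The early ones are imitated from the source, and the later ones are aid. Each user sums its coordinates over a window, which normally contains only imitations. The window slides towards the aid when the user sees unusually large values. Different users slide at different moments, but their windows are nested in such a way that a disagreement by one step has no effect on the covariance.

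\begin{lemma}\label{l3}
Let $\Sigma_1\in\C^\circ$ and $\lambda>0$. There are aided schemes with outputs $X^{(n)}$ whose distributions converge sharply to $\gamma_{\Sigma_1+\lambda^2I}$. With probability tending to one, $X^{(n)}=\tilde X^{(n)}+\lambda B$. Here $B\sim\N(0,I)$, and $\tilde X_i^{(n)}$ depends only on the letters and private randomness of user $i$.
\end{lemma}
\emph{Proof}: See Appendix C.\done

The second stage removes the remaining error, one marginal at a time. Each user adds a little noise, whose density is perturbed according to the signs of Lemma~\ref{l1}.

\begin{lemma}\label{l4}
Let $\lambda>0$ and let $S$ be a nonempty set of users. Suppose the users hold $X^{(n)}$, whose distributions converge sharply to $\gamma_\Sigma$ and agree with $\gamma_\Sigma$ on every proper subset of $S$. For large $n$, an aided scheme with fresh resources turns $X^{(n)}$ into $\hat X^{(n)}$ such that:

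(a) the distributions of $\hat X^{(n)}$ converge sharply to $\gamma_{\Sigma+\lambda^2I}$ and agree with it on $S$;

(b) on every $T\not\supseteq S$, the new marginal is the old one convolved with $\N(0,\lambda^2I)$;

(c) $E(\hat X_i^{(n)}-X_i^{(n)})^2\le2\lambda^2$ for all $i$.
\end{lemma}
\emph{Proof}: See Appendix C.\done

Combining the two stages gives the required aided scheme.

\begin{lemma}\label{l5}
For every $\Sigma\in\C^\circ$ and $\delta>0$ there is an aided scheme with output $X\sim\gamma_\Sigma$ such that $\Pr(|X-\tilde X|>\delta)<\delta$. Here $\tilde X_i$ depends only on the letters and private randomness of user $i$.
\end{lemma}
\emph{Proof}: See Appendix C.\done

\subsection{Removing the aid}
We now prove Theorem~\ref{th2}. The argument is in the spirit of the standardness criteria for filtrations \cite{ES}.

Let $G^{(0)}$ be one vector with distribution $\gamma_\Sigma$. Suppose $G^{(d)}$ is a finite family of independent centered Gaussian vectors with covariances in $\C^\circ$. Apply Lemma~\ref{l5} separately to each member, with a tolerance $\delta_d$ specified below. Let $\zeta_d$ denote the fresh letters and private randomness used, and let $G^{(d+1)}$ denote all the aid used. Writing a subscript $i$ for the part held by user $i$, we obtain Borel maps with
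\[
G_i^{(d)}=\Phi_{d,i}(\zeta_{d,i},G_i^{(d+1)}).
\]
Take $\zeta_0,\dots,\zeta_d,G^{(d+1)}$ independent and define $G^{(d)},\dots,G^{(0)}$ by these equations. Lemma~\ref{l5} is exact, so $G^{(d)}$ has its prescribed distribution, and it is independent of $\zeta_0,\dots,\zeta_{d-1}$. The joint distributions for different $d$ are therefore consistent. By Kolmogorov's theorem all the variables exist on one probability space, and the $\zeta_d$ are independent.

It remains to choose $\delta_d$. Composing the earlier maps gives
\[
G_i^{(0)}=F_{d,i}(\zeta_{0,i},\dots,\zeta_{d-1,i},G_i^{(d)}).
\]
Both $F_{d,i}$ and the distribution of its arguments are fixed before $\delta_d$ is chosen. Take a b! ounded Lipschitz function that is within $2^{-d}$ of $F_{d,i}$ except with probability $2^{-d}$. Choose $\delta_d$ so small that replacing $G_i^{(d)}$ by its unaided approximation from Lemma~\ref{l5} changes this function by at most $2^{-d}$, except with probability $2^{-d}$, for every $i$.

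Then $G_i^{(0)}$ is a limit in probability of functions of $(\zeta_{d,i},d\ge0)$. Hence it is almost surely a Borel function of the letters and private randomness of user $i$. Thus $\gamma_\Sigma$ is generated.

Conversely, suppose $X\sim\gamma_\Sigma$ is generated. Then $E[X_i\mid U_{i1},\dots,U_{in},M_i]\to X_i$ in $L^2$, so $\Sigma$ lies in the closure of $\C$.\done

\section{Conclusions}\label{sec5}
Pairwise dependent finite sources can be mapped, with no communication, to exactly Gaussian codewords with any covariance in $\C^\circ$. For two users without a common part, the attainable correlations are precisely those strictly below the maximal correlation in absolute value. The Gaussian case implies exact generation of every distribution that can be approximated after slight erasures. We have not treated the boundary of $\C$ for three or more users, or sources in which some pairs are independent. Our proof also gives no useful bound on how fast the encoders converge as more letters are read.

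\appendices
\section{Proof of Theorem 1}

The reduction to letters and Gaussian variables follows the pattern used for approximate simulation in \cite{GKS}, \cite{DMN}. The latter relies on the polynomial decomposition of De and Servedio \cite{DS}. We need a version that holds exactly in the limit. Closely related descriptions of limits appear in \cite{Tsi} and \cite{HMP}.

A function of {\it iid} letters is \emph{homogeneous of degree $d$} if it is a linear combination of products of centered functions of $d$ distinct letters. Every function of finitely many letters is an orthogonal sum of homogeneous parts. The \emph{influence} of a letter is the squared norm of the terms that involve it. We use three known facts, for a fixed finite source and bounded degree.

\begin{itemize}
\item[(F1)] For each finite $q$, the $L^q$ norm is at most a constant times the $L^2$ norm \cite{MOO}.
\item[(F2)] Suppose the $L^2$ norms of a sequence of such functions are bounded and their largest influences tend to zero. Replace an orthonormal basis of the centered functions of each letter by independent standard Gaussians. Then the change in the characteristic function tends to zero pointwise \cite{MOO}. Taking linear combinations gives the same statement for vectors.
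\item[(F3)] Consider a sequence of vectors whose components lie in Wiener chaoses of fixed orders, with convergent covariance matrices. If the nontrivial contractions of each component's kernel with itself tend to zero, the vectors converge in distribution to a Gaussian vector \cite{NP}, \cite{PT}.
\end{itemize}

\emph{Reduction to low degree}: Embed each $\mathcal X_i$ as a Borel subset of the Hilbert cube. We may thus assume that it is compact, and modify the final outputs on a null set.

Realize the erasures in two independent stages of probability $\epsilon'$ each, where $(1-\epsilon')^2=1-\epsilon$. Let $V=(V_1,\dots,V_N)$ be the source after the first stage. Let $X^{(n)}$ be finite-letter outputs from the twice erased source whose distributions converge to $Q$. For continuous $\varphi$ on $\mathcal X_i$ put $F^n_{i,\varphi}=E[\varphi(X_i^{(n)})\mid V_i^\infty]$. The outputs are independent given $V^\infty$, so
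\begin{equation}\label{prod}
\int\prod_i\varphi_i\,dQ=\lim_nE\prod_iF^n_{i,\varphi_i}.
\end{equation}
The function $F^n_{i,\varphi}$ is an average of functions, bounded by $\|\varphi\|_\infty$, of the letters that survive the second stage. A given set of $d$ letters survives with probability $(1-\epsilon')^d$. Applying the Cauchy--Schwarz inequality to the component on each set and summing, we find that
\begin{equation}\label{tail}
\text{the part of $F^n_{i,\varphi}$ of degree above $d$ has squared norm at most }(1-\epsilon')^d\|\varphi\|_\infty^2.
\end{equation}

\emph{A limit space}: Fix a nonprincipal ultrafilter $\omega$ on the positive integers. Consider all $L^2$-bounded sequences $(a_n)$ of functions of finitely many letters of $V$. For any finitely many such sequences, the joint distributions have a limit along $\omega$, and these limits are consistent. By Kolmogorov's theorem they define random variables $a$ on one probability space. Linear relations, products and inequalities pass to the limit almost surely. So do moments, for sequences that are uniformly bounded or, by (F1), of bounded degree.

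Let $\mathcal H_{i,d}$ consist of the limits of homogeneous degree $d$ functions of user $i$. It is a Hilbert space ultraproduct, hence complete, and so it is a closed subspace of $L^2$. By \eqref{tail}, the limit $F_{i,\varphi}$ lies in the closed span of the spaces $\mathcal H_{i,d}$, $d\ge0$.

Each sequence of times $(k_n)$ defines a \emph{limit letter}, the limit of $(V_{1k_n},\dots,V_{Nk_n})$. Sequences that are distinct along $\omega$ give independent copies of $V$.

Let $\mathcal D_{i,1}$ be the closed span of the centered functions of the $i$th coordinate of a single limit letter. For $d\ge2$, let $\mathcal D_{i,d}$ be the closed span of the projections onto $\mathcal H_{i,d}$ of the products $ab$, with $a\in\mathcal H_{i,s}$, $b\in\mathcal H_{i,d-s}$ and $0<s<d$. Call the elements of $\mathcal H_{i,d}\ominus\mathcal D_{i,d}$ \emph{primitive}.

The projection of $ab$ equals $ab$ minus terms of lower degree. Induction on $d$ therefore shows that each element of $\mathcal H_{i,d}$ is a Borel function of countably many limit letters and primitive elements of user $i$. The same holds for $F_{i,\varphi}$.

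\emph{Primitive elements are Gaussian}: Let $p$ be primitive of degree $d$ and represented by $(p_n)$. Expand $p_n$ in orthonormal bases of the centered functions of single letters. Its coefficients form a symmetric tensor $\tau_n$, which vanishes when two times coincide. If $a_n,b_n$ are homogeneous of degrees $s,d-s$ with tensors $\tau_n^a,\tau_n^b$, then
\[
E[p_na_nb_n]=d!\,\langle\tau_n,\tau_n^a\otimes\tau_n^b\rangle .
\]
View $\tau_n$ as a matrix with $s$ of its indices labelling the rows, and take $\tau_n^a,\tau_n^b$ to be its top singular vectors. These are again symmetric and vanish on repeated times. Since $p$ is primitive, the operator norm of this matrix tends to zero along $\omega$ for each $0<s<d$.

The norm of a contraction is at most such an operator norm times $\|\tau_n\|$, so all contractions tend to zero. For $d\ge2$, the case $s=1$ also shows that the largest influence tends to zero. For $d=1$ this follows from orthogonality to $\mathcal D_{i,1}$.

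Given finitely many primitive elements, of any users, pass to a subsequence along which these quantities, the covariances and the joint distribution all converge to their $\omega$-limits. Facts (F2) and (F3), applied to the joint letters $V$, show that the elements are jointly Gaussian. Deleting the terms that involve finitely many given times changes them by $o(1)$ in $L^2$. Hence they are independent of the limit letters.

\emph{Generating the primitive elements}: Fix a countable family of primitive elements. Different degrees are uncorrelated, hence independent, so we treat one degree $d$.

Let $(h_{i,\alpha})_\alpha$ be an orthonormal basis of the homogeneous degree $d$ functions of $d$ letters of $V_i$. An element of user $i$ is represented by
\[
p_n=\sum_\alpha\ \sum_{k_1<\dots<k_d}c_{n,\alpha}(k_1,\dots,k_d)\,h_{i,\alpha}(V_{ik_1},\dots,V_{ik_d}).
\]
With the inner product $\lim_\omega\langle\cdot,\cdot\rangle$, the countably many coefficient sequences $c_\alpha=(c_{n,\alpha})_n$ span a separable Hilbert space. Let $(v_j)$ be an orthonormal basis of it. Let $\Gamma^{(j)}$ be {\it iid} centered Gaussian vectors with the covariance of the finite family $(h_{i,\alpha})_{i,\alpha}$. The sums
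\[
\sum_{j,\alpha}\langle c_\alpha,v_j\rangle\,\Gamma^{(j)}_{i,\alpha}
\]
have the same covariances as the primitive elements, and so the same joint distribution. It therefore suffices to generate one vector $\Gamma$, with user $i$ holding the coordinates $\Gamma_{i,\alpha}$.

The covariance of $\Gamma$ is $\Sigma_0+\Lambda$. Here $\Sigma_0$ is the covariance of the local functions $E[h_{i,\alpha}\mid U_i^\infty]$, and $\Lambda$ is block diagonal, with one block per user arising from its erasures. The outcome in which all $d$ letters are erased is compatible with every source value. So no nonzero centered function of the erased letters is determined by the unerased ones, and $\Lambda\succeq\sigma^2I$ for some $\sigma>0$.

Regard each pair $(i,\alpha)$ as a separate user with source $U_i$. These users are pairwise dependent, and by Lemma~\ref{l1} the matrix $\Sigma_0+\sigma^2I$ is interior to their cone. Theorem~\ref{th2} generates $\N(0,\Sigma_0+\sigma^2I)$. The real users then add private Gaussian noise with covariance $\Lambda-\sigma^2I$.

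\emph{Encoding}: For each $i$ take a countable dense rational vector space of continuous functions $\varphi$ that contains the constant $1$. The corresponding $F_{i,\varphi}$ involve only countably many limit letters and primitive elements. The users generate the former directly and the latter as above, from disjoint letters. Thus they generate the family $(F_{i,\varphi})$ with its correct joint distribution.

Almost surely, the map $\varphi\mapsto F_{i,\varphi}$ is linear, positive and normalized. By the Riesz theorem it is integration against a probability measure on $\mathcal X_i$, which is known to user $i$. User $i$ draws $X_i$ privately from this measure. Then $E\prod_i\varphi_i(X_i)=E\prod_iF_{i,\varphi_i}$, and \eqref{prod} shows that $X\sim Q$.\done

\section{Proof of Theorem 3}

Let $X_1,X_2$ be centered outputs of unit variance. Let $f_d$ and $g_d$ be the degree $d$ parts of $E[X_1\mid U_1^\infty]$ and $E[X_2\mid U_2^\infty]$. Conditional expectation from centered functions of $U_1$ to those of $U_2$ has norm $\rho$, so its $d$th tensor power has norm $\rho^d$. As in \cite{Wit}, this gives
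\begin{equation}\label{wit}
|E X_1X_2|\le\sum_{d\ge1}\rho^d\|f_d\|_2\|g_d\|_2\le\rho .
\end{equation}
The value $\rho$ is attained by functions of one letter. Thus $\C$ is given by $|\Sigma_{12}|\le\rho\sqrt{\Sigma_{11}\Sigma_{22}}$, with nonnegative diagonal. Theorem~\ref{th2} gives sufficiency in (a), and \eqref{wit} excludes $|r|>\rho$.

Suppose $|r|=\rho$. Since $0<\rho<1$, equality in \eqref{wit} forces $\|f_1\|_2=1$. Hence $X_1=\sum_kh_k(U_{1k})$, with some $h_k$ not constant. Cram\'er's theorem \cite{Cramer} states that if a sum of two independent variables is Gaussian, then each is Gaussian or constant. But $h_k(U_{1k})$ is nonconstant and takes finitely many values. This contradiction proves (a).

With finitely many letters, the distribution of $(X_1,X_2)$ is a finite mixture of product distributions. The matrix $E[H_j(X_1)H_k(X_2)]$, where the $H_j$ are the orthonormal Hermite polynomials, then has finite rank. For $Q_r$ this matrix is diagonal with entries $r^j$. This proves (b).

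For (c), choose $\eta>0$ with $p(u_2|u_1)\ge\eta\,p(u_2)$ for all $u_1,u_2$. An event $\mathcal E$ determined by $M_2$ and $n$ letters of user $2$ satisfies $\Pr(\mathcal E\mid U_1^\infty,M_1)\ge\eta^n\Pr(\mathcal E)$. If $|X_2|\le b$ almost surely on $\mathcal E$, then $\Pr(|X_2|\le b\mid X_1)\ge\eta^n\Pr(\mathcal E)$ almost surely. Under $Q_r$ the left side tends to zero as $X_1\to\infty$. Hence $\Pr(\mathcal E)=0$.\done

\section{Proofs of Lemmas in Section IV}

\textbf{Proof of Lemma 1}: For each pair $i\ne l$ there are centered functions $f(U_i),g(U_l)$, bounded by $1$, with $Efg\ne0$. Drawing signs privately with these conditional means gives two unbiased signs with nonzero correlation. This correlation can be made positive or negative. Small multiples of the resulting covariance matrices, added to nonnegative diagonal matrices, fill a neighbourhood of $I$.

For the second claim, take $e_i=1$ if $S=\{i\}$. Otherwise arrange $S$ in a path and generate an independent pair of such signs for each edge. Let $e_i$ be the product of the signs held by user $i$. The full product has nonzero mean. Every nonempty proper subset of $S$ contains exactly one end of some edge, so its product has mean zero.\done

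\medskip
\textbf{Proof of Lemma 2}: We have $(A\xi)^T\Sigma^{-1}A\xi=|\Pi\xi|^2$, where $\Pi$ is the orthogonal projection onto the range of $A^T$. By hypothesis the quadratic form $\frac12(|\xi|^2-|\Pi\xi|^2)+\eta|T\xi|^2$ is positive definite. It therefore dominates $c(|\xi|^2+|A\xi|^2)$ for small $c$.\done

\medskip
\textbf{Proof of Lemma 3}: Put $\Sigma=\Sigma_1+\lambda^2I$ and $w_c=w_{\Sigma,c}$. The windows will move slowly with the logarithm of a norm, a device familiar from John's spiral map \cite{John}.

\emph{Windows}: Choose an integer $J$ so large that the matrix
\[
\Theta_{il}=\frac{J\,(\Sigma_1)_{il}}{J+2\min(i,l)}
\]
lies in $\C^\circ$, and put $L=J+2N$. Take independent vectors $W_j\sim\gamma_\Theta$ for $1-N\le j\le L+J+N$, and independent \emph{pilots} $Y_1,\dots,Y_N\sim\gamma_\Omega$. For now all of these are exactly Gaussian. User $i$ sees $W^i=(W_{j,i})_j$ and $Z^i=(Y_{l,i})_l$. At \emph{level} $k_i\in\{0,\dots,L\}$ it outputs
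\begin{equation}\label{out}
X_i=\frac1{\sqrt J}\sum_{j=k_i+1-i}^{k_i+J+i}W_{j,i}+\lambda Y_{i,i}.
\end{equation}
Level $0$ uses only indices $j\le J+N$, and level $L$ uses only indices $j>J+N$.

Write all these vectors as linear functions of one standard Gaussian vector $\xi$. For fixed levels $\mathbf k=(k_i)$, the output \eqref{out} is then $A_{\mathbf k}\xi$ for a matrix $A_{\mathbf k}$.

Call $\mathbf k$ \emph{consistent} if its entries differ by at most one. In that case the window of user $i$ lies inside the window of user $l$ whenever $i<l$, and it has $J+2i$ elements. Thus $A_{\mathbf k}A_{\mathbf k}^T=\Sigma$. Any $\mathbf k$ can be made consistent by \emph{raising} it, that is, by replacing each $k_i$ with $\max(k_i,\max_lk_l-1)$.

The covariance of $Y_{l,i}$ with $\theta^TA_{\mathbf k}\xi$ is $\lambda\Omega_{li}\theta_l$, and $\Omega_{li}\ne0$. So Lemma~\ref{l2} applies with $T\xi=Z^i$. It gives $c\in(0,\frac12)$ such that, for every consistent $\mathbf k$,
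\begin{equation}\label{geo}
\log w_c(A_{\mathbf k}\xi)\le(\tfrac12-c)|\xi|^2+\min_i|Z^i|^2.
\end{equation}

\emph{Choice of levels}: Put $\kappa=\sqrt{c/2}$. Choose $C_0\ge1$ with $|W^i|,|Z^i|\le C_0|\xi|$ for all $i$. For parameters $q>C_0/\kappa$ and $t>0$, set $t_k=tq^{k-1}$ for $1\le k\le L$. User $i$ computes
\[
R_i=\max\{|Z^i|,\ \kappa|W^i|/C_0\},\qquad k_i=\#\{k:t_k\le R_i\},
\]
and outputs \eqref{out}. Call the result $X$. Note that $R_i\le C_0|\xi|$.

For comparison, define $X^*$ by computing the levels from $|Z^i|$ in place of $R_i$ and then raising them. The users cannot compute $X^*$. However, its levels are consistent and depend only on the pilots. Given the pilots, the vector of normalized window sums is therefore $\N(0,\Sigma_1)$. Hence $X^*\sim\gamma_\Sigma$.

\emph{The error with Gaussian inputs}: Let $\mathcal B=\{\min_i|Z^i|\le\kappa|\xi|\}$. Outside $\mathcal B$ we have $R_i=|Z^i|\in(\kappa|\xi|,C_0|\xi|]$ for all $i$. Since $q>C_0/\kappa$, the levels are consistent and $X=X^*$. If $|\xi|<t/C_0$, all levels are zero and again $X=X^*$.

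On $\mathcal B$, inequality \eqref{geo} gives $\log w_c(A_{\mathbf k}\xi)\le(\frac12-\frac c2)|\xi|^2$ for every consistent $\mathbf k$. This applies in particular to $X^*$.

To bound $w_c(X)$, let $\mathbf k'$ be obtained by raising the actual levels, and let $k^*=\max_lk_l$. A user whose level is raised has
\[
R_i<t_{k^*-1}=t_{k^*}/q\le C_0|\xi|/q,
\]
and so $|W^i|\le C_0^2|\xi|/(\kappa q)$. Thus $|X-A_{\mathbf k'}\xi|\le C|\xi|/q$, with $C$ independent of $q$ and $t$. Since $\log w_c$ is a quadratic form, we can fix $q$ so large that $\log w_c(X)\le(\frac12-\frac c4)|\xi|^2$ on $\mathcal B$ for every $t$. The distribution $\mu_t$ of $X$ therefore satisfies
\begin{equation}\label{ideal}
\|\mu_t-\gamma_\Sigma\|_{\Sigma,c}\le2E\left[e^{(\frac12-\frac c4)|\xi|^2};\ |\xi|\ge t/C_0\right]\to0\quad\text{as }t\to\infty.
\end{equation}

\emph{Using the source}: Fix $t$. Write $\Theta=\Theta_0+\sigma^2I$ with $\Theta_0\in\C$ and $\sigma>0$. Form a normalized sum of $K$ independent centered local vectors of covariance $\Theta_0$, and add private $\N(0,\sigma^2I)$ noise. By the central limit theorem and the Gaussian smoothing, the result converges to $\gamma_\Theta$ in total variation as $K\to\infty$.

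Replace the $W_j$ with $j\le J+N$ by independent imitations of this kind. The other $W_j$ and the pilots are the aid. Apply the same encoders and call the output $X'$. Couple the imitations to the vectors they replace, independently of the aid, so that they differ only on an event $\mathcal E_K$ with $\Pr(\mathcal E_K)\to0$.

Let $X^{\rm top}=A_{(L,\dots,L)}\xi$, which depends only on the aid. A user below level $L$ has $|W^i|\le C_0t_L/\kappa$, with or without imitations. Hence both $X$ and $X'$ are within a constant of $X^{\rm top}$, and this constant does not depend on $K$.

If $\min_i|Z^i|\ge t_L$, then $X=X'=X^{\rm top}$. Otherwise \eqref{geo} gives
\[
w_{c/2}(X)+w_{c/2}(X')\le C_t\,w_c(X^{\rm top})\le C_t'\,e^{(\frac12-c)|\xi|^2}.
\]
The distance between the distributions of $X$ and $X'$ in the norm $\|\cdot\|_{\Sigma,c/2}$ is thus at most $C_t'E[e^{(\frac12-c)|\xi|^2};\mathcal E_K]$. This tends to zero as $K\to\infty$.

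Let $t\to\infty$, and let $K\to\infty$ sufficiently fast. By \eqref{ideal}, the distributions of $X'$ converge sharply to $\gamma_\Sigma$. With probability tending to one all levels are zero. On this event \eqref{out} has the required form, with $B=(Y_{i,i})_i$.\done

\medskip
\textbf{Proof of Lemma 4}: We omit the index $n$. Let $\mu$ be the distribution of $X$, and fix $c$ with $\delta=\|\mu-\gamma_\Sigma\|_{\Sigma,c}\to0$. Constants $C$ do not depend on $n$. Let $\phi$ be the $\N(0,\lambda^2)$ density and let $\Delta$ be the $S$-marginal of $\gamma_\Sigma-\mu$. Since $x_S^T\Sigma_S^{-1}x_S\le x^T\Sigma^{-1}x$, we have $\|\Delta\|_{\Sigma_S,c}\le\delta$.

If the users simply added independent noise with density $\phi$, their density on $S$ would fall short of the target by
\[
D(y)=\int\prod_{i\in S}\phi(y_i-x_i)\,\Delta(dx)=\int\prod_{i\in S}\phi'(y_i-x_i)\,F(x)\,dx,
\]
where $F(x)=\Delta\left(\prod_{i\in S}(-\infty,x_i]\right)$. We expand $D$ into product terms and supply each term separately.

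\emph{A bound on $F$}: All proper marginals of $\Delta$ vanish. So $|F(x)|=|\Delta(O)|$ for each of the orthants $O$ with corner $x$, whose sides are $(-\infty,x_i]$ or $(x_i,\infty)$. Choose the orthant whose directions agree in sign with the gradient of $\log w_{\Sigma_S,c}$ at $x$. By convexity, the weight on this orthant is at least its value at $x$. Therefore
\begin{equation}\label{cdf}
|F(x)|\le\delta/w_{\Sigma_S,c}(x).
\end{equation}

\emph{Expansion}: For $p\ge0$, the function $\psi_p=\phi^{(p+1)}/p!$ has integral zero. Cauchy's estimate on a circle of radius $2$ gives
\[
|\psi_p(y)|\le C(2/3)^p\phi(y)e^{2|y|/\lambda^2}.
\]
Split $\psi_p$ into its restrictions to the two half lines. From each restriction subtract the multiple of the uniform density on $[-1,1]$ that makes its integral zero. The two subtracted terms cancel. With a sufficiently large constant $C_1$ we obtain
\begin{equation}\label{dom}
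\psi_p=C_1(2/3)^p(\psi_p^++\psi_p^-),\qquad\int\psi_p^\pm=0,\qquad
|\psi_p^\pm(y)|\le\phi(y-v)\ \text{ for all }y\in\R,\ v\in\pm[2,3].
\end{equation}

Divide the integral defining $D$ into the cubes $a+[0,1)^S$, $a\in\mathbb Z^S$. In each cube use the Taylor series $\phi'(y-v)=\sum_p(-v)^p\psi_p(y)$ for $0\le v<1$. By \eqref{cdf} and \eqref{dom}, this gives the absolutely convergent expansion
\begin{equation}\label{exp}
D(y)=\sum_\alpha m_\alpha\prod_{i\in S}\psi_{p_i}^{s_i}(y_i-a_i),\qquad
|m_\alpha|\le C\delta\,(2/3)^{|p|}\,e^{-\frac12a^T\Sigma_S^{-1}a-c|a|^2+C|a|}.
\end{equation}
Here $\alpha=(a,p,s)$ ranges over $\mathbb Z^S\times\mathbb Z_{\ge0}^S\times\{+,-\}^S$, and $|p|=\sum_ip_i$.

Put $I_{\alpha,i}=a_i+s_i[2,3]$ and $I_\alpha=\prod_{i\in S}I_{\alpha,i}$. We have
\[
\gamma_{\Sigma_S}(I_\alpha)\ge C^{-1}e^{-\frac12a^T\Sigma_S^{-1}a-C|a|},\qquad
|\Delta|(I_\alpha)\le C\delta\,\gamma_{\Sigma_S}(I_\alpha).
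\]
Hence, for large $n$, $\mu_S(I_\alpha)\ge\frac12\gamma_{\Sigma_S}(I_\alpha)$ for all $\alpha$.

\emph{Encoding}: Fix a user $i_0\in S$. For each $l\notin S$ take a fresh aid vector with distribution $\gamma_\Omega$. Let $B_l$ be its $l$th coordinate and $Z_l$ its $i_0$th coordinate. User $l$ outputs $X_l+\lambda B_l$.

User $i_0$ knows $Z=(Z_l)_{l\notin S}$ and sets $\chi=\mathbf 1\{|Z|\le1\}$. If $S$ contains all users, we take $\chi=1$. This switch will keep the correction out of the tails of the users outside $S$.

For each $\alpha$, the users generate a fresh independent family of signs $(e_{\alpha,i})_{i\in S}$ as in Lemma~\ref{l1}. Let $b\neq0$ be the mean of the product of such a family. Define
\[
g_\alpha=\frac{m_\alpha}{b\,E[\chi]\,\mu_S(I_\alpha)},\qquad\text{so that}\qquad
|g_\alpha|\le C\delta\,(2/3)^{|p|}e^{-c|a|^2/2}.
\]
Factor $g_\alpha=\prod_{i\in S}g_{\alpha,i}$ with $|g_{\alpha,i}|=|g_\alpha|^{1/|S|}$. For large $n$ we have $\sum_\alpha|g_{\alpha,i}|\le1$. User $i\in S$ draws $\hat X_i$ privately from the density
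\begin{equation}\label{ker}
\phi(y-X_i)+\chi_i\sum_\alpha g_{\alpha,i}\,e_{\alpha,i}\,\mathbf 1\{X_i\in I_{\alpha,i}\}\,\psi_{p_i}^{s_i}(y-a_i),
\end{equation}
where $\chi_{i_0}=\chi$ and the other $\chi_i$ equal $1$. By \eqref{dom}, this function integrates to one and lies between $0$ and $2\phi(y-X_i)$. This also proves (c).

\emph{Marginals}: Multiply the densities \eqref{ker} and average over the signs. Two kinds of terms survive. One is the unperturbed product. The others are those in which every user of $S$ contributes the same $\alpha$.

On $S$, the term with index $\alpha$ contributes
\[
b\,E[\chi]\,g_\alpha\,\mu_S(I_\alpha)\prod_{i\in S}\psi_{p_i}^{s_i}(y_i-a_i).
\]
By \eqref{exp} these contributions sum to $D$, so the $S$-marginal is exact. Each such term vanishes when any one user of $S$ is integrated out. This proves (b).

\emph{Sharp convergence}: Put $\Sigma'=\Sigma+\lambda^2I$. Apply Lemma~\ref{l2} with $\xi=(\Sigma^{-1/2}x,v)$, $A\xi=x+\lambda v$, $T\xi=x$ and $\eta=c$. For small $c'$ it gives
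\[
w_{\Sigma',c'}(x+\lambda v)\le w_{\Sigma,c}(x)\,e^{(\frac12-c')|v|^2}.
\]
Consequently
\begin{equation}\label{conv}
\big\|\,|\mu-\gamma_\Sigma|*\N(0,\lambda^2I)\big\|_{\Sigma',c'}\le C\delta .
\end{equation}

It remains to bound the perturbation terms in the joint distribution of all $N$ outputs. Complete $(B_l)_{l\notin S}$ to a standard Gaussian vector $B$ by adding independent coordinates for $S$. We have $\sum_\alpha|g_\alpha|\mathbf 1\{x_S\in I_\alpha\}\le C\delta e^{-c|x_S|^2/4}$. By \eqref{dom}, the norm of the perturbation is at most
\begin{equation}\label{side}
C\delta\,E\left[e^{-c|X_S|^2/4}\,\chi\,w_{\Sigma',c'}(X+\lambda B)\right].
\end{equation}
Since $\mu\le\gamma_\Sigma+|\mu-\gamma_\Sigma|$, by \eqref{conv} it suffices to show that this expectation is finite when $X\sim\gamma_\Sigma$.

In that case write $(X,B,Z)$ as a linear function of a standard Gaussian vector $\xi$. Take $A\xi=X+\lambda B$ and $T\xi=(X_S,Z)$. The covariance of $T\xi$ with $\theta^TA\xi$ is $((\Sigma\theta)_S,\lambda\beta\theta_{S^c})$, which vanishes only for $\theta=0$. Lemma~\ref{l2} with $\eta=c/4$ then bounds the integrand in \eqref{side} by $e^{c/4}e^{(\frac12-c')|\xi|^2}$ for small $c'$, and this is integrable.

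The new distribution is therefore within $C\delta$ of $\gamma_{\Sigma'}$ in the norm $\|\cdot\|_{\Sigma',c'}$. This completes (a).\done

\medskip
\textbf{Proof of Lemma 5}: Choose $\lambda$ so small that $\Sigma_1=\Sigma-2^N\lambda^2I$ lies in $\C^\circ$. Start from the schemes of Lemma~\ref{l3}. Apply Lemma~\ref{l4} to each of the $2^N-1$ nonempty sets $S$, in order of nondecreasing size. By part (b), marginals that have been corrected stay correct. By part (a), sharp convergence is preserved. So the hypotheses hold at every step.

The last set contains all users. Hence for large $n$ the final output has distribution exactly $\gamma_\Sigma$. By Lemma~\ref{l3} and part (c), outside an event of vanishing probability this output equals $\tilde X^{(n)}$ plus a vector of $L^2$ norm at most $2^{N+1}\sqrt N\lambda$. Take $\lambda$ small and then $n$ large.\done

\end{document}
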